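\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hs}{\mathrm{HS}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\real}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Shape Differentiability of the\\
Far Field Operator for Perfectly Conducting Objects}
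\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the dependence of the electromagnetic far field operator
on the shape of a perfect conductor. Arens, Griesmaier, Kn\"oller and Schurr
have shown that this dependence is Fr\'echet differentiable in the
Hilbert--Schmidt norm, with a quadratic remainder. We give a short proof of
their theorem. Deforming the conductor is equivalent to surrounding the
undeformed conductor by an anisotropic medium. The derivative is the Born
approximation for this medium, and the remainder is given by a one-line
identity. The Hilbert--Schmidt estimate follows because this identity bounds
an integral kernel. Neither special functions nor earlier results on domain
derivatives are used.
\end{abstract}

{\small\noindent
Mathematics subject classifications (MSC2020): 78A45, 49Q10, 35Q61\\
Keywords: Maxwell's equations, perfect conductor, far field operator, domain
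derivative, Lippmann--Schwinger equation, electromagnetic chirality}

\section{Introduction}

The far field operator records how an object scatters all incident plane
waves of a fixed frequency. Measures of electromagnetic chirality
(em-chirality) compare the parts of this operator that belong to the two
helicities \cite{FFR,AHHK}, and the measure optimized in \cite{AGKS} is built
from their Hilbert--Schmidt norms. Gradient based design therefore calls for
a shape derivative in that norm. Its existence for perfect conductors is
Theorem~8 of \cite{AGKS}, the main analytical result of that work.

For a single incident field, domain derivatives have a long history (see,
e.g., \cite{Kirsch,Potthast,Hettlich,HABH}). The proof in \cite{AGKS} has two
parts. First, three theorems from \cite{Hagemann} on continuity, the material
derivative and the domain derivative are revisited to track the dependence on
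the incident field. Then the resulting estimate is summed over the vector
spherical harmonics, by means of the vector addition theorem, explicit
formulas for Herglotz fields and the asymptotics of Bessel functions. Related
recent work treats the time domain \cite{Knoeller} and the shape holomorphy
of the electric field integral operator \cite{EJ,Henriquez}.

Here we replace the first part by one equation of Lippmann--Schwinger type
in $L^2$, and the second part by the fact that an integral operator with a
bounded kernel is Hilbert--Schmidt. This already proves Fr\'echet
differentiability. The remainder estimate in \cite{AGKS} is moreover stated
for all perturbations of $C^1$ norm below $1/2$, and rests on a uniform bound
that is taken over from \cite{Hagemann}. We prove the bound we need, so that
this whole range is covered.

The ingredients are classical, and our contribution is the shorter route.
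Pulling back to a fixed domain underlies the variational approach of
\cite{Kirsch,Hettlich,Hagemann} and the shape holomorphy results of
\cite{JSZ}. Reading the pullback as a change of material is the principle of
transformation optics \cite{WP}. Differentiating an exact formula for the
difference of two far fields is in the spirit of \cite{KP,HK}. Uniform bounds
over large classes of conductors were obtained by compactness in \cite{LRX},
and our direct argument ends with a div-curl step as in \cite{Murat}.

The note is organized as follows. Section~\ref{sec:scat} fixes the notation
and states the standard facts that we use. In Section~\ref{sec:der} we prove
the theorem, up to an a priori bound for large perturbations that is supplied
in Section~\ref{sec:large}. The appendix contains a direct proof of a second
result of \cite{AGKS}, namely that no perfect conductor is maximally
em-chiral.

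\section{The Scattering Problem for a Perfect Conductor}
\label{sec:scat}

Let $D\subseteq\RR^3$ be a bounded $C^1$ domain with outward unit normal
$\nu$ and connected exterior $G=\RR^3\setminus\overline D$, and let $k>0$ be
the wave number. After multiplying the magnetic field by the constant
$\sqrt{\mu/\varepsilon}$, Maxwell's equations for a pair $u=(E,H)$ read
\[
  \calM u=u,\qquad\text{where}\quad
  \calM(E,H)=\frac1{\I k}\,(-\curl H,\ \curl E).
\]
A $3\times3$ matrix acts on a pair by acting on both of its members. We call
$u$ \emph{admissible} if $E$, $H$ and their curls are square integrable on
bounded subsets of $G$, and $\nu\times E=0$ on $\partial D$. We call $u$
\emph{radiating} if it solves Maxwell's equations outside some ball and
$|x|\,(H\times\widehat x-E)\to0$ as $|x|\to\infty$, uniformly in
$\widehat x=x/|x|$. In that case
$E(x)=\frac{\e^{\I k|x|}}{4\pi|x|}\big(E^\infty(\widehat x)+O(1/|x|)\big)$
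with a far field pattern $E^\infty$ in the space $L^2_t(\Sph)$ of square
integrable tangential fields.

Fix a smooth, compactly supported function $\chi$ with $0\le\chi\le1$, with
$\chi=1$ near $\overline D$, and with $\sum_j|\partial_j\chi|\le1$. Choose an
open ball $B_R\supseteq\supp\chi$ about the origin and set
\[
  \Omega=G\cap B_R,\qquad X=L^2(\Omega)^6 .
\]
Elements of $X$ are extended by zero. The letter $C$ denotes constants that
depend only on $D$, $k$, $\chi$ and $R$. We use four standard facts, none of
which concerns the dependence of solutions on the shape.

\begin{itemize}
\item[(F1)] \emph{Well-posedness} (\cite{PWW}, \cite[Thm.~3.10]{OP}, with
uniqueness from Rellich's lemma). For each $f\in X$ there is exactly one
admissible radiating solution $v=\calR f$ of $\calM v-v=f$ in $G$. The
operator $\calR\colon X\to L^2(G\cap B_r)^6$ is bounded for every $r$. So is
the operator $\calR^\infty\colon X\to L^2_t(\Sph)$ that maps $f$ to the
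electric far field pattern of $\calR f$.

\item[(F2)] \emph{Change of variables} (\cite[Cor.~3.58]{Monk},
\cite[Lmm.~2.2]{JSZ}). If $\eta$ is a $C^1$ diffeomorphism of $\RR^3$ with
Jacobian $J$, then $V\mapsto J^\top(V\circ\eta)$ preserves the class
$H(\curl)$ on bounded sets and the vanishing of tangential traces, and
$\curl\big(J^\top(V\circ\eta)\big)=(\det J)\,J^{-1}(\curl V)\circ\eta$.

\item[(F3)] \emph{Interior regularity and Rellich's lemma}
(\cite[Ch.~6]{CK}). Solutions of Maxwell's equations are analytic, and a
sequence of solutions that is locally bounded in $L^2$ has a subsequence
converging locally uniformly to a solution. A radiating solution in a
neighborhood of $\RR^3\setminus B_R$ vanishes outside $B_R$ if $E^\infty=0$,
or if $\real\int_{\partial B_R}(\widehat x\times E)\cdot\overline H\dd s=0$.

\item[(F4)] \emph{Compactness} (\cite{Weber}). A bounded sequence of
divergence free fields in $H_0(\curl,\Omega)$ is relatively compact in
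$L^2(\Omega)^3$.
\end{itemize}
Fact (F4) is needed only for large perturbations.

For $d\in\Sph$ and $p\in\CC^3$ with $p\cdot d=0$, consider the plane wave
$u^i(x)=(p,\,d\times p)\,\e^{\I kd\cdot x}$. The \emph{total field}
$u=(E,H)$ is the admissible solution of Maxwell's equations in $G$ for which
$u-u^i$ is radiating. We write $E^\infty(\cdot,d,p)$ for the electric far
field pattern of $u-u^i$. The field $g=(\calM-1)\big((1-\chi)u^i\big)$ is
supported in $\supp\nabla\chi$ and satisfies $|g|\le C|p|$, and
$u=(1-\chi)u^i-\calR g$. Thus $u$ depends continuously on $(d,p)$, and
\begin{equation}\label{eq:u}
  \|u\|_{L^2(G\cap B_r)}\le C_r\,|p|\qquad\text{for every }r,
\end{equation}
with $C_r$ independent of $d$ and $p$.

The \emph{far field operator} on $L^2_t(\Sph)$ is
\[
  \calF_D\varphi=\int_{\Sph}E^\infty(\cdot,d,\varphi(d))\dd s(d).
\]
By superposition, $\calF_D\varphi$ is the far field pattern generated by the
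incident Herglotz wave with density $\varphi$. Consider any operator of this
form, $T\varphi=\int_{\Sph}t(d,\varphi(d))\dd s(d)$, where
$t(d,p)\in L^2_t(\Sph)$ is continuous in $(d,p)$ and linear in $p$. Its
Hilbert--Schmidt norm is the $L^2$ norm of its kernel
\cite[Thm.~VI.23]{RS}. With an orthonormal basis $p_1(d),p_2(d)$ of the
tangent plane at $d$, this gives
\begin{equation}\label{eq:hs}
  \|T\|_{\hs}^2=\int_{\Sph}\sum_{j=1}^2\|t(d,p_j(d))\|_{L^2_t}^2\dd s(d)
  \le 8\pi\sup_{d,\ |p|=1}\|t(d,p)\|_{L^2_t}^2 .
\end{equation}

\section{The Derivative of the Far Field Operator}
\label{sec:der}

For $h\in C^1_c(\RR^3,\RR^3)$ with Jacobian $J_h$, let $\|J_h\|_\infty$ be
the supremum of the row sum norm of $J_h$, and let
$\|h\|_{1,\infty}=\|h\|_\infty+\|J_h\|_\infty$. We set
\[
  \calP=\{h:\ \|h\|_{1,\infty}<\tfrac12\},\qquad
  \calP_R=\{h:\ \supp h\subseteq B_R,\ \|J_h\|_\infty<\tfrac12\}.
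\]
The set $\calP$ contains all perturbations allowed in \cite{AGKS}. For $h$ in
either set, $\eta_h=\mathrm{id}+h$ is a diffeomorphism of $\RR^3$, since $h$
is a contraction in the maximum norm. The perturbed conductor is
$D_h=\eta_h(D)$. We denote its total field by $u_h$ and its far field pattern
by $E_h^\infty$. With $J=I+J_h$, define
\[
  \widehat u_h=J^\top(u_h\circ\eta_h),\qquad
  Q_h=(\det J)\,J^{-1}J^{-\top}-I,\qquad
  L_h=(\dive h)\,I-J_h-J_h^\top .
\]
The matrix $Q_h$ is a smooth function of $J_h$ on the compact ball of radius
$1/2$, and $L_h$ is its linear Taylor term. Hence
\begin{equation}\label{eq:taylor}
  \|Q_h\|_\infty+\|L_h\|_\infty\le C\|J_h\|_\infty,\qquad
  \|Q_h-L_h\|_\infty\le C\|J_h\|_\infty^2 .
\end{equation}
By compactness of the same ball, $I+Q_h$ is uniformly positive definite.

We recall how the derivative is defined in \cite{AGKS}. The \emph{material
derivative} $W$ is the radiating weak solution of
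\begin{equation}\label{eq:W}
  \curl\,(\curl W-L_h\curl E)-k^2W=k^2L_hE\quad\text{in }G,\qquad
  \nu\times W=0\quad\text{on }\partial D,
\end{equation}
and the \emph{domain derivative} is $E'=W-J_h^\top E-J_Eh$.\footnote{In
\cite{AGKS}, problem \eqref{eq:W} is written in variational form on $\Omega$.
In the formula printed there, $J_{\eta_h}$ has to be read as $J_h$ and the
sign of the right hand side reversed, as is forced by Lemma~6 of that paper
(as printed, $W$ would not vanish for $h=0$). The term $J_Eh$ is also printed
with the opposite sign, which does not affect far field patterns. See also
Remark~\ref{rem:bvp}.} Outside $\supp h$ these two fields agree, so
$(E')^\infty=W^\infty$. The operator $\calF_D'h$ maps $\varphi$ to
$(E')^\infty$ for the incident Herglotz wave with density $\varphi$. By
superposition,
\[
  (\calF'_Dh)\varphi=\int_{\Sph}(E')^\infty(\cdot,d,\varphi(d))\dd s(d).
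\]
This operator is linear in $h$ and does not depend on the choice of $R$.

The first lemma says that the deformation acts as a medium with contrast
$Q_h$, and that the derivative is the Born approximation for the linearized
contrast $L_h$.

\begin{lemma}\label{lem:LS}
For $h\in\calP_R$,
\begin{equation}\label{eq:LS}
  \widehat u_h-u=\calR Q_h\widehat u_h,\qquad
  E_h^\infty-E^\infty=\calR^\infty Q_h\widehat u_h,\qquad
  (E')^\infty=\calR^\infty L_hu .
\end{equation}
\end{lemma}

\begin{proof}
By (F2), $\widehat u_h$ is admissible and
$\calM\widehat u_h=(I+Q_h)\widehat u_h$. Outside $B_R$ we have $Q_h=0$ and
$\widehat u_h=u_h$. So $\widehat u_h-u$ is an admissible radiating solution
of $\calM v-v=Q_h\widehat u_h$, and (F1) gives the first two identities.
Next, $(W,Z)=\calR L_hu$ means that $(W,Z)$ is admissible and radiating with
\begin{equation}\label{eq:WZ}
  \curl W=\I k\,(Z+L_hH),\qquad \curl Z=-\I k\,(W+L_hE).
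\end{equation}
Eliminating $Z$ and using $\I kH=\curl E$ shows that this is equivalent to
\eqref{eq:W}. The third identity follows.
\end{proof}

We can now state the main result, which is \cite[Thm.~8]{AGKS}.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $D$ and $k$, such that for all
$h\in\calP$ we have $\|\calF_D'h\|_{\hs}\le C\|h\|_{1,\infty}$ and
\[
  \|\calF_{D_h}-\calF_D-\calF_D'h\|_{\hs}\le C\,\|h\|_{1,\infty}^2 .
\]
In particular, $\calF_D'$ is the Fr\'echet derivative of
$h\mapsto\calF_{D_h}$ at $h=0$.
\end{theorem}

Apart from Lemma~\ref{lem:LS}, the proof needs only an a priori bound.

\begin{lemma}\label{lem:bound}
For all $h\in\calP_R$ and all plane waves, $\|\widehat u_h\|_X\le C|p|$.
\end{lemma}

For small $\|J_h\|_\infty$, which is the only case relevant to Fr\'echet
differentiability, this is immediate. Indeed, \eqref{eq:u},
\eqref{eq:taylor} and \eqref{eq:LS} give
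$\|\widehat u_h\|_X\le C|p|+C\|J_h\|_\infty\|\widehat u_h\|_X$, and the last
term can be absorbed on the left. The general case is proved in
Section~\ref{sec:large}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let first $h\in\calP_R$. Since
$Q_h\widehat u_h-L_hu=(Q_h-L_h)\widehat u_h+L_h(\widehat u_h-u)$,
Lemma~\ref{lem:LS} yields the identity
\begin{equation}\label{eq:remainder}
  E_h^\infty-E^\infty-(E')^\infty
  =\calR^\infty\big(Q_h-L_h+L_h\calR Q_h\big)\,\widehat u_h .
\end{equation}
By \eqref{eq:taylor} and Lemma~\ref{lem:bound}, the right hand side has norm
at most $C\|J_h\|_\infty^2|p|$. The left hand side is the kernel of
$\calF_{D_h}-\calF_D-\calF'_Dh$. Likewise, the kernel $\calR^\infty L_hu$ of
$\calF_D'h$ has norm at most $C\|J_h\|_\infty|p|$. Thus \eqref{eq:hs} gives
\begin{equation}\label{eq:local}
  \|\calF_{D_h}-\calF_D-\calF_D'h\|_{\hs}\le C\|J_h\|_\infty^2,\qquad
  \|\calF_D'h\|_{\hs}\le C\|J_h\|_\infty .
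\end{equation}

It remains to remove the restriction on the support. For $h\in\calP$ we have
$\|J_{\chi h}\|_\infty\le\|h\|_{1,\infty}$, so $\chi h\in\calP_R$, and
$D_{\chi h}=D_h$. The field $h_0=(1-\chi)h$ does not move $D$. Applying
\eqref{eq:local} with a larger ball to $th_0$ and letting $t\to0$ shows that
$\calF_D'h_0=0$, that is, $\calF_D'h=\calF_D'(\chi h)$. The theorem is
therefore \eqref{eq:local} for $\chi h$.
\end{proof}

\begin{remark}\label{rem:bvp}
Although the theorem does not require it, the boundary value problem used to
compute $E'$ also follows from \eqref{eq:WZ}. Put $H'=Z-J_h^\top H-J_Hh$.
From $\nabla(h\cdot V)=J_h^\top V+J_Vh+h\times\curl V$ we get
\[
  E'=W-\nabla(h\cdot E)+\I k\,h\times H,\qquad
  H'=Z-\nabla(h\cdot H)-\I k\,h\times E .
\]
For divergence free $V$ there holds
$\curl(h\times V)=-L_hV-J_h^\top V-J_Vh$. With \eqref{eq:WZ}, this shows that
$(E',H')$ solves Maxwell's equations in $G$. Its boundary condition is that
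$E'+\nabla(h\cdot E)-\I k\,h\times H=W$ has zero tangential trace. When the
terms have separate traces, for instance if $E,H\in H^1(\Omega)^3$, we use
$\nu\times E=0$ and $\nu\cdot H=0$ to write this in the familiar form
\cite[(12)]{AGKS},
\[
  E'\times\nu=\I k\,(h\cdot\nu)H-\Grad\big((h\cdot\nu)(E\cdot\nu)\big)\times\nu .
\]
\end{remark}

\section{The A Priori Bound for Large Perturbations}
\label{sec:large}

The set $\calP_R$ is not compact in $C^1$, but uniform convergence of the
perturbations turns out to be enough.

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Suppose that the bound fails. Then there are $h_n\in\calP_R$ and plane waves
with $p_n\to0$ such that the total fields $u_n=(E_n,H_n)$ for $D_n=D_{h_n}$
have pullbacks $\widehat u_n=(\widehat E_n,\widehat H_n)$ with
$\|\widehat u_n\|_X=1$. Write $Q_n=Q_{h_n}$. The $L^2$ norms of a field and
of its pullback are comparable uniformly in $n$, and Green's formula gives
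\begin{equation}\label{eq:poynting}
  \int_{\partial B_R}(\widehat x\times E_n)\cdot\overline{H_n}\dd s
  =\I k\int_{B_R\setminus\overline{D_n}}\big(|H_n|^2-|E_n|^2\big)\dd x .
\end{equation}

We first show that the fields tend to zero away from the conductor. Passing
to a subsequence, we may assume that $Q_n\widehat u_n\rightharpoonup f$ in
$X$ and, by the Arzel\`a--Ascoli theorem, that $h_n\to h$ uniformly. By
\eqref{eq:u} and \eqref{eq:LS}, $\widehat u_n\rightharpoonup\calR f$ in
$L^2(G\cap B_r)^6$ for every $r$. The limit $h$ is a contraction and vanishes
outside $B_R$. Hence $\mathrm{id}+h$ is a homeomorphism of $\RR^3$, and
$G_*=(\mathrm{id}+h)(G)$ is open, connected and contains
$\RR^3\setminus B_R$. Each compact subset of $G_*$ avoids $\overline{D_n}$
for large $n$. By (F3), a further subsequence of $(u_n)$ converges locally
uniformly in $G_*$ to a solution $u_*$. This solution is radiating, because
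it equals $\calR f$ outside $B_R$. The left hand side of \eqref{eq:poynting}
has real part zero, and this property passes to the limit. Rellich's lemma
and analyticity now give $u_*=0$ in $G_*$. Since $h_n\to h$ uniformly, it
follows that $\widehat u_n\to0$ locally uniformly in $G$, and therefore also
weakly in $X$.

Next we show that nothing concentrates at $\partial D$. Because
$\calM\widehat u_n=(I+Q_n)\widehat u_n$, the fields $\chi\widehat E_n$ are
bounded in $H_0(\curl,\Omega)$. Decompose them orthogonally in $L^2$ as
\[
  \chi\widehat E_n=\nabla q_n+V_n,\qquad q_n\in H^1_0(\Omega),\quad \dive V_n=0 .
\]
Then $(V_n)$ is bounded in $H_0(\curl,\Omega)$, and so relatively compact in
$L^2$ by (F4). The field $(I+Q_n)\widehat E_n$ is a curl, so it is orthogonal
to $\nabla q_n$. It also tends to zero weakly, being bounded in $L^2$ and
locally uniformly convergent to zero. Consequently,
\[
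  \int_\Omega\chi\,(I+Q_n)\widehat E_n\cdot\overline{\widehat E_n}\dd x
  =\int_\Omega(I+Q_n)\widehat E_n\cdot\overline{V_n}\dd x\longrightarrow0 .
\]
As $I+Q_n$ is uniformly positive definite and $\chi=1$ near $\partial D$, we
conclude with the first step that $\widehat E_n\to0$ in $L^2(\Omega)^3$. The
left hand side of \eqref{eq:poynting} tends to zero, so $\widehat H_n\to0$ in
$L^2(\Omega)^3$ as well. This contradicts $\|\widehat u_n\|_X=1$.
\end{proof}

\section{Conclusions}

Shape differentiability of the far field operator follows from the identity
\eqref{eq:remainder}, Taylor's formula for one $3\times3$ matrix, and the
well-posedness of the scattering problem. No summation over a basis is
needed, since all plane waves of unit amplitude obey the same bound.
Compactness enters only to extend the quadratic estimate from a neighborhood
of zero to all of $\calP$.

\appendix
\section{Perfect conductors are not maximally em-chiral}

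Let $V^\pm=\{\varphi\in L^2_t(\Sph):\I\,d\times\varphi(d)=\pm\varphi(d)\}$.
A scatterer is maximally em-chiral exactly when $\calF_D$ vanishes on $V^+$
or on $V^-$ (see \cite[Lmm.~4.3]{AHHK} and \cite[Sec.~2]{AGKS}). In
\cite[Thm.~4]{AGKS} this is excluded for perfect conductors by way of a
uniqueness theorem for data of one helicity. We neither use nor reprove that
uniqueness theorem, because a direct argument is available.

\begin{theorem}
The operator $\calF_D$ vanishes neither on $V^+$ nor on $V^-$.
\end{theorem}

\begin{proof}
Suppose that $\calF_D$ vanishes on $V^\pm$, and fix $d\in\Sph$ and $p\neq0$
with $\I\,d\times p=\pm p$. Densities in $V^\pm$ that concentrate at $d$ show,
by continuity of the kernel, that $E^\infty(\cdot,d,p)=0$. By (F3) the
scattered field vanishes in $G$, so the boundary condition gives
$\nu\times p=0$ on $\partial D$. But $\nu=d$ at a point of $\partial D$ where
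$x\cdot d$ is maximal, and $d\times p\ne0$.
\end{proof}

\end{document}
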